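\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\tc}[1]{\texttt{#1}}
\newcommand{\lo}[1]{\textsf{#1}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Pos}{\mathcal{P}}
\newcommand{\Sc}{\mathbf{S}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Ess}{\mathrel{\mathit{Ess}}}
\newcommand{\NE}{\mathit{NE}}
\newcommand{\Top}{\mathit{Top}}
\newcommand{\dm}[1]{\langle #1\rangle}

\title{Two Frames Decide: The G\"odel--Scott Ontological Argument in All Normal Modal Logics, and Where It Needs a Nominal}
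\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scott's variant of G\"odel's ontological argument has been tested in one modal logic after
another, mostly through a shallow embedding whose proofs may use nominals that the modal
language lacks. This article settles all normal unimodal logics at once, the Kripke incomplete
ones included. Scott's axioms yield the necessary existence of a God-like being exactly when the
logic fails in each of two fixed frames, of two and three worlds. They yield its existence
exactly when the logic fails in each of two frames of two worlds. Both verdicts are the same with
and without nominals. Above \lo{S4} the argument needs exactly \lo{S5}; in general there is no
weakest logic for it. The logics in which existence follows are also exactly those in which all
monadic second-order consequences of the axioms, written without the global modality, follow
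without nominals. In these logics those consequences are decidable.

The classification does not extend to background axioms that use the global modality. There is
one such propositional axiom, consistent with Scott's, under which the embedding proves the
necessary existence of a God-like being and higher-order modal logic does not. For axioms of this
kind the validity of the argument is undecidable, and over standard models it is at least as hard
as full second-order logic.
\end{abstract}

\section{Introduction}

G\"odel's ontological argument, in the form Scott gave it~\cite{Scott}, derives from five axioms
on positive properties that a God-like being necessarily exists. How much modal logic this takes
has been examined case by case. Logic \lo{KB} suffices~\cite{ECAI}, while \lo{K} and \lo{S4} do
not~\cite{Notes}. The \emph{Notes} of Benzm\"uller and Scott~\cite{Notes} left the \lo{S4}
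question open for several versions with G\"odel's conjunction axiom. Benzm\"uller~\cite{PWN}
answered it, and in~\cite{Port} recorded the frame conditions that each known proof uses.

These results come from the shallow embedding of higher-order modal logic in classical
higher-order logic (HOL)~\cite{BP}. As~\cite{PWN} points out, a proof in the embedding can
instantiate a quantifier with a nominal, a proposition naming one world, and its conclusion need
not then be a theorem of the modal logic. That article audits several hundred proofs for such
steps. It also exhibits a sentence that the embedding proves and the modal logic does not.

Two general questions lie behind this work. In which modal logics is the argument valid? And in
which can the embedding be trusted, without an audit, about the consequences of the axioms? The
answers turn on three frames. Each has a world $\infty$ that every world sees and that sees only
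itself. Besides $\infty$,
\begin{itemize}
\item $C$ has one world, which sees itself;
\item $F_1$ has one world, which does not see itself;
\item $F_2$ has two worlds, and the only edge among them leads from the first to the second.
\end{itemize}
Let $\Lambda$ be any normal modal logic in the one operator $\Box$. This article proves four
things.
\begin{enumerate}
\item Scott's axioms yield necessary existence in $\Lambda$ if and only if neither $C$ nor $F_2$
  validates $\Lambda$. The condition is the same for the modal logic, for the embedding and for
  standard Kripke semantics (Theorem~\ref{thm:nec}). It makes \lo{S5} the weakest extension of
  \lo{S4} for the argument, and it shows that no logic is weakest outright
  (Corollary~\ref{cor:weakest}).
\item The axioms yield existence if and only if neither $C$ nor $F_1$ validates $\Lambda$. This is
  also the exact condition for nominals to be dispensable throughout the monadic second-order
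  language without the global modality, the language in which the axioms are written. Where it
  holds, the consequences in that language are decidable (Theorem~\ref{thm:ex}).
\item The object language of~\cite{PWN} contains the global modality. Under a single propositional
  axiom that uses it, Scott's unaltered axioms are consistent and yield his conclusion with a
  nominal, but not without one (Theorem~\ref{thm:nominal}).
\item For propositional axioms with the global modality, the validity of the argument is
  undecidable in each of the three senses. Second-order validity reduces to its validity over
  standard models (Theorem~\ref{thm:undec}).
\end{enumerate}
Table~\ref{tab:logics} applies the first two results to familiar logics. The results carry over to
G\"odel's own axioms with the repaired essence, in the way Section~\ref{sec:readings} states.

The propositional core of the argument is Hartshorne's~\cite{Hartshorne}. Adams~\cite{Adams}
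observed that the axiom \lo{B} suffices for it, and Fritz, Lo and Schmid~\cite{FLS} compare the
logics needed by that argument and by its atheistic reverse. The reduction to finite frames below
is modelled on Makinson's theorem that every consistent normal logic has a frame with one
world~\cite{Makinson}. That atomless algebras can validate propositional axioms which no
corresponding Kripke frame validates is known; see Holliday~\cite{Holliday}. The difficulty in
results~3 and~4 is that countermodels to Scott's argument collapse onto finite frames very
readily. The constructions have to survive every such collapse.

\begin{table}[t]
\centering\small
\caption{Which of the three frames validate a logic, and what Scott's axioms then yield.}
\label{tab:logics}
\begin{tabular}{llcc}
\toprule
logic & validated by & necessary existence & existence\\
\midrule
\lo{K}, \lo{KD}, \lo{K4}, \lo{KD4} & $C$, $F_1$, $F_2$ & no & no\\
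\lo{KT}, \lo{S4}, \lo{S4.2}, \lo{S4.3}, \lo{Grz} & $C$ & no & no\\
\lo{K5}, \lo{K45}, \lo{KD45} & $F_1$ & yes & no\\
\lo{KB}, \lo{KTB}, \lo{S5} & none & yes & yes\\
\bottomrule
\end{tabular}
\end{table}

\section{The embedding and Scott's variant}

\subsection{Three senses of consequence}

The object language $\LL$ is that of~\cite{PWN}. Its types are built from $e$, for individuals,
and $\sigma$, for propositions.\footnote{In~\cite{PWN} the type $o$ of truth values may occur as
well. It can be added as a base type with two values in every construction below.} Its terms are
the simply typed $\lambda$-terms over the connectives, $\Box$, quantifiers and equality at every
type, an existence predicate $\mathit{existsAt}$ of type $e\to\sigma$, and a positivity predicate
$\Pos$ of type $(e\to\sigma)\to\sigma$. The quantifiers $\forall^E$ and $\exists^E$ are restricted
to the individuals that are actual, that is, that exist at the world of evaluation. Equality is
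identity of denotations. So $\A\varphi:=(\varphi=\top)$ is the global modality, with dual
$\E\varphi:=\neg\A\neg\varphi$.

\begin{definition}[{\cite[Sect.~8.3]{PWN}}]
An \emph{$\LL$-general model} consists of a frame $(W,r)$, a non-empty set $D_e$ of individuals, a
family $D_\sigma$ of subsets of $W$, families $D_{\alpha\to\beta}$ of functions from $D_\alpha$ to
$D_\beta$, and interpretations of $\mathit{existsAt}$ and $\Pos$. Quantifiers range over these
domains, and every term with parameters from the domains must denote in them. The model is
\emph{standard} if all domains are full. A sentence \emph{holds} in a model if it is true at every
world.
\end{definition}

A sentence $\varphi$ can follow from a set $T$ of sentences in three senses:
\begin{enumerate}
\item[(i)] \emph{without nominals}: $\varphi$ holds in every $\LL$-general model of $T$;
\item[(ii)] \emph{in the embedding}: HOL proves the validity of $\varphi$ from that of the members
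  of $T$, propositions being predicates on a type of worlds;
\item[(iii)] \emph{over standard models}: $\varphi$ holds in every standard model of $T$.
\end{enumerate}
Sense~(i) implies~(ii) by Henkin's completeness theorem~\cite{Henkin}, since a Henkin model of HOL
restricts to an $\LL$-general model. Sense~(ii) implies~(iii) by soundness, whether or not HOL has
choice and infinity. Sense~(i) is that of the modal logic itself: Lindheim~\cite{Lindheim} gives a
calculus that is sound and complete for it. A proof meeting the whole-term condition of~\cite{PWN}
establishes its conclusion in sense~(i) \cite[Sect.~8.3]{PWN}.

A propositional formula is used as an axiom by quantifying its variables universally. Thus a logic
$\Lambda$ holds in a model just when the modal algebra $(D_\sigma,\Box)$ validates it. In a
standard model this means that the frame validates it. Basic facts on modal algebras and frames
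are taken from~\cite{BRV}.

\subsection{Scott's axioms}

Write ${\sim}\varphi$ for the complement of a property. The definitions are
\begin{align*}
G\,x &= \forall\varphi.\ \Pos\varphi\supset\varphi x,\\
\varphi\Ess x &= \varphi x\wedge\forall\psi.\ \psi x\supset\Box\forall^E y.\,(\varphi y\supset\psi y),\\
\NE\,x &= \forall\varphi.\ \varphi\Ess x\supset\Box\exists^E y.\,\varphi y.
\end{align*}
The theory $\Sc$ consists of the universal closures of
\begin{gather*}
\tc{A1}\colon\ \neg\Pos\varphi\leftrightarrow\Pos{\sim}\varphi,\qquad
\tc{A2}\colon\ \Pos\varphi\wedge\Box\forall^E y.\,(\varphi y\supset\psi y)\supset\Pos\psi,\\
\tc{A3}\colon\ \Pos G,\qquad
\tc{A4}\colon\ \Pos\varphi\supset\Box\Pos\varphi,\qquad
\tc{A5}\colon\ \Pos\,\NE.
\end{gather*}
Put $g:=\exists^E x.\,G\,x$. \emph{Existence} is the sentence $g$. \emph{Necessary existence},
Scott's theorem \tc{T3}, is $\Box g$. \emph{Modal collapse} is $\forall p.\ p\supset\Box p$.

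\section{What the axioms say about the frame}

Call an element $a$ of a modal algebra \emph{Anselmian} if $\Diamond a=1$ and $a\le\Box a$. If $a$
is Anselmian, so is $\Box a$. In a model, a proposition is Anselmian when every world sees one of
its members and it is \emph{closed}, meaning closed under successors.

The first lemma collects the steps of Scott's proof and of Sobel's collapse argument~\cite{Sobel}
that need no frame condition.

\begin{lemma}\label{lem:core}
In every $\LL$-general model of $\Sc$:
\begin{enumerate}
\item[(a)] If $w\,r\,v$, the same properties are positive at $w$ and at $v$. If $x$ is God-like at
  $v$, they are the properties that $x$ has at $v$.
\item[(b)] The proposition $g$ is Anselmian.
\item[(c)] At every world in $g$, $p\leftrightarrow\Box p$ is true for every proposition $p$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A property positive at $w$ is positive at $v$ by \tc{A4}, and a property positive at $v$ is had
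there by $x$. Both converses follow by passing to complements with \tc{A1}.

(b) If no successor of $w$ lay in $g$, then \tc{A2} and \tc{A3} would make ${\sim}G$ positive at
$w$, against \tc{A1}. Now let $x$ be God-like at $w$. By~(a), each property of $x$ at $w$ is
positive at every successor, so every God-like being there has it. Hence $G\Ess x$ at $w$. By
\tc{A5}, $\NE\,x$ is true at $w$, and $\Box g$ follows.

(c) Let $w\in g$ and $w\,r\,v$. By~(b) both worlds have a God-like being. By~(a), applied to the
constant property $\lambda z.\,p$, the proposition $p$ has the same value at $w$ and at $v$. And
$w$ has a successor by~(b).
\end{proof}

An \emph{apex} of a frame is a world $\infty$ that every world sees and that sees only itself. An
\emph{apex model} is an $\LL$-general model on such a frame, with $\{\infty\}\in D_\sigma$ and with
an individual $d$ that exists at $\infty$, in which $\Pos\varphi$ is true at any world just when
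$\varphi d$ is true at $\infty$. Every frame with an apex carries a standard apex model.

\begin{lemma}\label{lem:apex}
Every apex model is a model of $\Sc$, and in it $g=\{\infty\}$.
\end{lemma}

\begin{proof}
The individual $d$ is God-like at $\infty$. The property of being $d$ at $\infty$ is in the domain
and is positive, so $G$ has no other instance. This gives \tc{A3} and $g=\{\infty\}$. The axioms
\tc{A1} and \tc{A4} are immediate. \tc{A2} holds because every world sees $\infty$ and $d$ exists
there. An essence of $d$ at $\infty$ is had by $d$ at $\infty$, which is the only successor of
$\infty$. This gives \tc{A5}.
\end{proof}

The next lemma applies to arbitrary modal algebras. This is why no completeness assumption on
$\Lambda$ is needed later.

\begin{lemma}\label{lem:frames}
Let $B$ be a modal algebra that validates $\Lambda$, and let $a\in B$ be Anselmian.
\begin{enumerate}
\item[(a)] If $a\ne1$, then $C$ or $F_1$ validates $\Lambda$.
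\item[(b)] If $\Box a\ne1$, then $C$ or $F_2$ validates $\Lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
Validity passes to subalgebras and homomorphic images. Two constructions are used.

First, let $b$ be Anselmian with $b=\Box b\ne1$. Then $b\neq0$, $\Diamond b=1$ and
$\Diamond\neg b=\neg b$. So $\{0,b,\neg b,1\}$ is a subalgebra, isomorphic to the algebra of
subsets of $C$.

Second, let $c\le\Box c$. Then $x\mapsto x\wedge c$ is a homomorphism onto the algebra $B_c$ of
elements below $c$, whose diamond is $\Diamond_c x=c\wedge\Diamond x$.

(a) If $a=\Box a$, use the first construction. Otherwise put $c=\Box a$ and
$a_1=\Box a\wedge\neg a$. The non-zero elements $a,a_1$ partition $c$, with $\Diamond_c a=c$ and
$\Diamond_c a_1=0$. They generate in $B_c$ the algebra of $F_1$.

(b) If $\Box a=\Box\Box a$, use the first construction with $b=\Box a$. Otherwise
$a<\Box a<\Box\Box a$. Put $c=\Box\Box a$ and $a_2=c\wedge\neg\Box a$, with $a_1$ as before. The
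non-zero elements $a,a_1,a_2$ partition $c$, and
\[
\Diamond_c a=c,\qquad \Diamond_c a_1=c\wedge\Diamond\neg a=a_2,\qquad \Diamond_c a_2=0.
\]
They generate in $B_c$ the algebra of $F_2$.
\end{proof}

\section{Necessary existence: two frames decide, with or without nominals}

\begin{theorem}\label{thm:nec}
For every normal modal logic $\Lambda$ in $\Box$ the following are equivalent.
\begin{enumerate}
\item[(a)] $\Box g$ follows from $\Sc+\Lambda$ without nominals.
\item[(b)] $\Box g$ follows from $\Sc+\Lambda$ in the embedding.
\item[(c)] $\Box g$ follows from $\Sc+\Lambda$ over standard models.
\item[(d)] Neither $C$ nor $F_2$ validates $\Lambda$.
\item[(e)] $\Box p$ is derivable from $\Diamond p$, $p\supset\Box p$ and the theorems of $\Lambda$
  by modus ponens and necessitation.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) implies (b), and (b) implies (c), as for any sentence. The standard apex models on $C$ and on
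$F_2$ refute $\Box g$ by Lemma~\ref{lem:apex}, so (c) implies (d). If (e) fails, the Lindenbaum
algebra of the two premisses over $\Lambda$ validates $\Lambda$, and in it $p$ is Anselmian with
$\Box p\ne1$. So (d) implies (e) by Lemma~\ref{lem:frames}(b). Finally, (e) implies (a) by putting
$g$ for $p$ and using Lemma~\ref{lem:core}(b).
\end{proof}

Since $\Diamond g$ follows from $\Sc$, the theorem applies equally to $\Diamond g\supset\Box g$,
the statement \tc{Th3} about which the \emph{Notes} ask. By~(e), the higher-order axioms need
exactly as much modal logic as Hartshorne's two premisses, taken to hold at all worlds. For a logic
given by finitely many axioms, (d) can be tested in nondeterministic polynomial time.

\begin{corollary}\label{cor:weakest}
Say that the argument is valid in $\Lambda$ if the conditions of Theorem~\ref{thm:nec} hold.
\begin{enumerate}
\item[(a)] If $\Lambda\supseteq\lo{S4}$, it is valid in $\Lambda$ if and only if
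  $\Lambda\supseteq\lo{S5}$.
\item[(b)] If $\Lambda\supseteq\lo{K4}$, it is valid in $\Lambda$ if and only if $\Lambda$ contains
  $\Diamond\top\wedge\Box\Diamond\Box p\supset\Box p$.
\item[(c)] For every formula $\varphi\notin\lo{KT}$, it is valid in a finitely axiomatised logic
  between \lo{KT} and \lo{KTB} that omits $\varphi$. There is no weakest normal logic in which it
  is valid.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Neither $C$ nor $F_2$ validates \lo{S5}. If $\Lambda\not\supseteq\lo{S5}$, some algebra for
$\Lambda$ has an element $u=\Box u$ with $\Diamond u\not\le u$. Then $a=u\vee\Box\neg u$ is
Anselmian and is disjoint from $\Diamond u\wedge\neg u$. So $\Box a\ne1$, and
Lemma~\ref{lem:frames}(b) applies.

(b) The formula fails in $C$ and in $F_2$ for $p=\{\infty\}$. If it is not in $\Lambda$, take a
world $w$ of the canonical model that refutes it. The definable sets of the submodel generated by
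$w$ form an algebra for $\Lambda$. This submodel is transitive and serial, and $\Diamond\Box p$ is
true throughout it. So $a=p\wedge\Box p$ is Anselmian. Since $\Box a$ fails at $w$,
Lemma~\ref{lem:frames}(b) applies.

(c) For $n\ge1$ let $\Lambda_n=\lo{KT}+(\Diamond\Box^n p\supset p)$, a sublogic of \lo{KTB}. The
new axiom fails in $C$ and $F_2$, so the argument is valid in $\Lambda_n$. Let
$\varphi\notin\lo{KT}$ have modal depth $m$, and refute it at the root of a finite reflexive
intransitive tree. Prolong each leaf by a path of $m+1$ reflexive copies of itself, and let the
last copy see the root. This does not change the value of $\varphi$ at the root. The new frame is
finite, reflexive and strongly connected, so it validates $\Lambda_n$ for large $n$. A weakest
logic would therefore be contained in \lo{KT}, and $C$ would validate it.
\end{proof}

\section{Second-order consequences need no nominal exactly where existence follows}

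Let $\LL_2$ be the monadic second-order part of $\LL$ without the global modality. Its atomic
formulas are $p$, $Xx$, $\mathit{existsAt}\,x$ and $x=y$, for variables $p$ of type $\sigma$, $X$
of type $e\to\sigma$ and $x,y$ of type $e$. It is closed under the connectives, $\Box$,
quantification over these variables, and the formation of $\Pos(\lambda x.\,\varphi)$. After
unfolding definitions it contains Scott's axioms and theorems, modal collapse and the uniqueness of
the God-like being.

\begin{theorem}\label{thm:ex}
For every normal modal logic $\Lambda$ in $\Box$ the following are equivalent. In (a) and (b) any
one of the three senses may be taken.
\begin{enumerate}
\item[(a)] $g$ follows from $\Sc+\Lambda$.
\item[(b)] Modal collapse follows from $\Sc+\Lambda$.
\item[(c)] Neither $C$ nor $F_1$ validates $\Lambda$.
\item[(d)] Every sentence of $\LL_2$ that follows from $\Sc+\Lambda$ in the embedding follows from
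  it without nominals.
\end{enumerate}
If they hold, all three senses give the same consequences in $\LL_2$, and the set of these is
decidable.
\end{theorem}

Two propositions prepare the proof. The first reduces $\LL_2$ to classical monadic logic and then
uses the counting argument that goes back to Behmann~\cite{Behmann}.

\begin{proposition}\label{prop:finite}
Let $\varphi$ be a sentence of $\LL_2$ of quantifier depth $k$. If $\varphi$ is false at a world of
an $\LL$-general model of $\Sc+g$, then it is false in a standard apex model with one world and at
most $2^{k+1}+1$ individuals.
\end{proposition}

\begin{proof}
Let $w$ be the world and $d$ an actual God-like being at $w$. The extensions at $w$ of the members
of $D_{e\to\sigma}$ form a field $\mathcal F$ of subsets of $D_e$. It contains all singletons and
the set of individuals actual at $w$. Obtain $\varphi^\circ$ by deleting every $\Box$ and replacing
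every $\Pos(\lambda x.\,\psi)$ by $\psi[d/x]$. By induction, using Lemma~\ref{lem:core}(a) and~(c),
a formula is true at $w$ just when its translation is true classically. Here property variables
range over $\mathcal F$ and propositional variables over the two truth values.

Consider two fields of sets, each containing all singletons, with corresponding finite lists of
parameters. Treat individuals as singletons. The parameters divide each universe into cells. Call
the structures \emph{$j$-alike} if corresponding cells have equal size or both have at least $2^j$
elements. Structures that are $0$-alike satisfy the same atomic formulas.

Let the structures be $(j+1)$-alike, and let a new set split each cell of one of them into two
pieces. Split the corresponding cell of the other as follows. If a piece has fewer than $2^j$
elements, copy its size. Otherwise give the first piece exactly $2^j$ elements. Only finite subsets
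of cells and their complements are used, so the resulting set lies in the field. A singleton is
answered by a singleton, and the structures become $j$-alike. By induction, $k$-alike structures
agree on formulas of quantifier depth $k$.

At $w$ the cells are $\{d\}$, the other actual individuals, and the individuals that are not
actual. Cut the last two down to at most $2^k$ elements each, and take the standard apex model with
one world on what remains. It satisfies $\Sc+g$ by Lemma~\ref{lem:apex}, so the translation is
correct for it too. It therefore refutes $\varphi$.
\end{proof}

The second proposition concerns a form of Gallin's extensional comprehension~\cite{Gallin}:
\[
\tc{RC}\colon\quad\forall X\,\exists Y\,\forall x.\ (Xx\supset\Box Yx)\wedge(\neg Xx\supset\Box\neg Yx).
\]
The embedding proves \tc{RC} at a world $w$ with the witness $Y=\lambda x\,v.\ X\,x\,w$, a
satisfaction operator. The countermodel is a permutation model, as in~\cite[Sect.~8.3]{PWN}.

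\begin{proposition}\label{prop:rc}
If $C$ or $F_1$ validates $\Lambda$, then \tc{RC} fails in an $\LL$-general model of $\Sc+\Lambda$.
\end{proposition}

\begin{proof}
Let $D_e=\omega$ and $d=0$, with every individual existing everywhere. The worlds are $\infty$ and
the infinite, coinfinite sets $w\subseteq\omega$. Every world sees $\infty$. In the case of $C$
every world also sees itself, and there are no other edges. Each point-generated subframe is a
generated subframe of $C$, or of $F_1$, respectively. So the frame validates $\Lambda$.

The permutations of $\omega$ that fix $0$ act on the frame, fixing $\infty$, and act on functions
by conjugation. An object is \emph{finitely supported} if it is fixed by all these permutations
that fix some finite subset of $\omega$ pointwise. Let $D_\sigma$ consist of the finitely supported
sets of worlds, and $D_{\alpha\to\beta}$ of the finitely supported functions from $D_\alpha$ to
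$D_\beta$. Define $\Pos$ as in an apex model. All constants are invariant. By induction on terms, a
permutation that fixes the parameters of a term fixes its value. So every term denotes in the
domains, and Lemma~\ref{lem:apex} applies.

Let $Xx$ be true at those $w\neq\infty$ that contain $x$. This property is invariant and lies in
the domain. At $w\ne\infty$, \tc{RC} asks for a $Y$ whose extension at $\infty$ is $w$. But the
extension at $\infty$ of a finitely supported property is finite or cofinite.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ex}]
If (c) holds, then $g$ follows without nominals by Lemmas~\ref{lem:core}(b)
and~\ref{lem:frames}(a). So does modal collapse, by Lemma~\ref{lem:core}(c). If (c) fails, the
standard apex model on $C$ or $F_1$ refutes both $g$ and $\neg g\supset\Box\neg g$. Moreover (d)
fails by Proposition~\ref{prop:rc}.

It remains to derive (d) and the last claim from (c). If $\Sc+\Lambda$ has no $\LL$-general model,
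every sentence follows in every sense. Otherwise $\Diamond1=1$ in the algebra of such a model. Its
subalgebra $\{0,1\}$ then shows that the reflexive one-world frame validates $\Lambda$. So the
finite models of Proposition~\ref{prop:finite} are standard models of $\Sc+\Lambda$. By that
proposition, a sentence of $\LL_2$ follows in any of the three senses just when it holds in the
finitely many models within the stated bound.
\end{proof}

The global modality cannot be admitted in~(d). The separating sentence of~\cite{PWN} uses it and
quantifies over propositions only, and it fails in a model with modal
collapse~\cite[Sect.~8.8]{PWN}.

\section{With the global modality, the argument can need a nominal}

The passage from $B$ to $B_c$ in Lemma~\ref{lem:frames} does not preserve axioms that contain $\A$.
Subalgebras still do. In particular, a countermodel collapses onto $C$ as soon as it has an
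Anselmian proposition $h=\Box h\ne\top$. The frames of this section and the next avoid this by
having no infinite path outside the apex. They also repeat one block infinitely often, so that any
Anselmian proposition other than $\top$ leaves whole blocks untouched.

For a formula $h$ put
\[
H(h)=\A\bigl(\Diamond h\wedge(h\supset\Box h)\bigr),\qquad
N(h)=\Box h\wedge\neg h,\qquad
U(h)=\Diamond N(h)\wedge\neg\Box\Box h.
\]
$H(h)$ says that $h$ is Anselmian. $N(h)$ is the next layer of worlds outside $h$. Let $\psi_0$ be
the conjunction of the following formulas in the variables $h,h',q$:
\begin{align*}
\tc{N1}\colon\quad & H(h)\wedge\E\neg h\ \supset\ \E\bigl(U(h)\vee U(\Box h)\bigr),\\
\tc{N2}\colon\quad & H(h)\wedge U(h)\wedge\Box q\ \supset\ \Diamond\Diamond(q\wedge\neg h),\\
\tc{N3}\colon\quad & H(h)\wedge H(h')\wedge U(h)\ \supset\
  \neg\bigl(\Diamond N(h')\wedge\Diamond\Diamond N(h')\bigr).
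\end{align*}

\begin{theorem}\label{thm:nominal}
The theory $\Sc+\psi_0$ has a standard model. Both $g$ and $\Box g$ follow from it in the
embedding. Neither follows from it without nominals.
\end{theorem}

\begin{proof}
In the reflexive one-world frame only $\top$ is Anselmian, and $U(\top)$ is false. So that frame
validates $\psi_0$, and Lemma~\ref{lem:apex} gives a standard model.

\emph{The proof in the embedding.} Suppose that $g$ fails at some world. By
Lemma~\ref{lem:core}(b) and \tc{N1} there are an Anselmian $h$ and a world $u\in U(h)$.
Instantiate $q$ in \tc{N2} with $\lambda v.\ u\,r\,v$, the nominal of $u$ under the converse
modality. This gives worlds $v$ and $v'$ with
\[
u\,r\,v,\qquad v\,r\,v',\qquad u\,r\,v',\qquad v'\notin h.
\]
Let $h'$ be the union of all closed sets that omit $v'$. It is closed and includes $h$, so it is
Anselmian. If the closed set $\Box h'$ omitted $v'$, then $\Box h'=h'$ by maximality. Both $U(h')$
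and $U(\Box h')$ would be empty, against \tc{N1}. Hence $v'\in N(h')$, and \tc{N3} fails at $u$.
So $g$ is true at every world, and with it $\Box g$.

\emph{The frame of the countermodel.} Let $Z$ be the set of those $z\subseteq\omega$ that contain
no two consecutive numbers, with the topology it inherits from Cantor space. It is compact and has
no isolated point. Let $X$ be the topological sum of a copy $Z_n=\{n\}\times Z$ for each
$n\in\omega$ and of isolated points $\infty$ and $\ell_{n,i}$, for $n,i\in\omega$. Every point sees
$\infty$. The other edges are
\[
\ell_{n,i+1}\to\ell_{n,i},\qquad (n,z)\to\ell_{n,i}\ \text{ for } i\in z,\qquad
\ell_{n+1,0}\to(n,z)\ \text{ for all } z.
\]
If $p$ is open, so is the set $r^{-1}[p]$ of points that see a member of $p$.

\emph{The domains.} We construct an apex model on a dense subset $W$ of $X$ in which every
proposition is open in $W$. The method combines Boolean-valued models~\cite{Gallin} with the
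argument of Rasiowa and Sikorski~\cite{RS}.

Let $B_e=\{d\}$, let $B_\sigma$ be the complete Boolean algebra of regular open subsets of $X$, and
let $B_{\alpha\to\beta}$ contain all functions from $B_\alpha$ to $B_\beta$. Evaluate terms in this
hierarchy as follows. The connectives are the Boolean operations, $\exists$ is the join, and
$\Diamond p$ is the interior of the closure of $r^{-1}[p]$. An equation has value $X$ or
$\emptyset$ according as its sides are identical or not. The value of $\mathit{existsAt}\,d$ is
$X$. The value of $\Pos\varphi$ is $X$ if $\infty\in\varphi(d)$, and $\emptyset$ otherwise.

Choose countable sets $M_\tau\subseteq B_\tau$, containing $d$ and $\{\infty\}$ and closed under
the evaluation of terms, such that
\begin{equation}\label{eq:witness}
\bigcup_{b\in M_\tau}f(b)=\bigcup_{b\in B_\tau}f(b)\qquad\text{for all }f\in M_{\tau\to\sigma}.
\end{equation}
This can be done in $\omega$ steps, since $X$ is second countable. Remove from $X$ the points
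$(n,z)$ with $z$ finite. Remove also the boundaries of the open sets $p$ and $r^{-1}[p]$ for
$p\in M_\sigma$, and the boundaries of the unions in~\eqref{eq:witness}. These are countably many
nowhere dense sets. By Baire's theorem the remainder $W$ is dense, so it contains all isolated
points.

The map $\iota(p)=p\cap W$ is injective on $M_\sigma$, because $W$ is dense. Since the boundaries
have been removed, it turns the Boolean operations into the set operations and $\exists f$ into the
union of the $\iota(f(b))$ with $b\in M_\tau$. It also commutes with $\Diamond$. Indeed, a point of
$W\cap\Diamond p$ sees a point of $p$. Either that point is isolated and so lies in $W$, or the
first point is $\ell_{n+1,0}$ and $p$ meets $Z_n$. In the second case $p$ meets $Z_n\cap W$ by
density. The converse inclusion is immediate.

Extend $\iota$ by $\iota(d)=d$ and $\iota(f)(\iota(b))=\iota(f(b))$. By induction on types this is
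well defined and injective: by~\eqref{eq:witness}, applied to $\lambda b.\ fb\ne f'b$, distinct
members $f,f'$ of $M_{\alpha\to\beta}$ differ at a member of $M_\alpha$. The map $\iota$ sends each
logical constant to its intended denotation and commutes with application and abstraction. So the
sets $D_\tau=\iota[M_\tau]$ form an apex model on $W$. By Lemma~\ref{lem:apex} it satisfies $\Sc$,
and both $g$ and $\Box g$ fail at $\ell_{0,1}$.

\emph{The countermodel satisfies $\psi_0$.} Let block $n$ consist of the $\ell_{n,i}$ and of
$Z_n\cap W$. Let $W_n$ consist of $\infty$ and the blocks before $n$. A world of $Z_n\cap W$
reaches every $\ell_{n,i}$, because its set $z$ is infinite. A world of a later block reaches all
of block $n$. So an Anselmian $h\ne W$ has one of two forms.
\begin{enumerate}
\item[(1)] $h=W_n\cup\{\ell_{n,j}: j<i\}$. Then $N(h)=\{\ell_{n,i}\}$, and
  $U(h)=\{(n,z)\in W: i\in z\}$ is not empty.
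\item[(2)] $h$ consists of $W_n$, all $\ell_{n,j}$ and a proper part of $Z_n\cap W$. Then $N(h)$ is
  the rest of $Z_n\cap W$, and $U(h)$ is empty. The set $\Box h=W_{n+1}$ has form~(1).
\end{enumerate}
This proves \tc{N1}. Since $N(W)=U(W)=\emptyset$, in \tc{N2} and \tc{N3} we may assume that $h$ has
form~(1) and that the world of evaluation is $(n,z)$.

For \tc{N2}, let $\Box q$ be true at $(n,z)$. This proposition is open in $W$. So for some $m$ it
contains every $(n,z')\in W$ such that $z'$ agrees with $z$ below $m$. For each $j>m$, density
gives such a world with $j\in z'$. Hence $\ell_{n,j}\in q$ for all $j>m$. Choose $j>\max(m,i)$ with
$j+1\in z$. Then $(n,z)\to\ell_{n,j+1}\to\ell_{n,j}$, and $\ell_{n,j}\in q\setminus h$.

For \tc{N3}, suppose that $(n,z)$ sees a member of $N(h')$. Then $N(h')=\{\ell_{n,j}\}$ for some
$j\in z$. To reach that world in two steps would require $j+1\in z$, which is excluded.
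\end{proof}

\section{With the global modality, validity is undecidable}

The same pattern of repeated blocks encodes any propositional axiom in any number of modalities.
The idea of simulating many relations by one is Thomason's. Here cycles are not available, so each
encoded world is represented twice, once at the top of a block and once in a well-ordered chain at
its bottom.

\begin{proposition}\label{prop:sim}
From a propositional formula $\chi$ in $\Diamond_1,\dots,\Diamond_s$ one can compute a
propositional formula $\psi_\chi$ in $\Box$ and $\A$ such that $\Sc+\psi_\chi$ has a standard model
and the following hold.
\begin{enumerate}
\item[(a)] If some frame validates $\chi$, then $\Box g$ fails in a standard model of
  $\Sc+\psi_\chi$.
\item[(b)] If $g$ fails in an $\LL$-general model of $\Sc+\psi_\chi$, then some non-trivial modal
  algebra validates $\chi$. If that model is standard, some frame validates $\chi$.
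\end{enumerate}
\end{proposition}

\begin{proof}
\emph{The formula.} For a formula $b$ and $0\le j\le s$ put
\begin{align*}
J(b)&=\Box\Box b\vee\bigl(\Diamond N(b)\wedge\Diamond N(\Box b)\bigr), &
\mathit{Data}&=J(b)\wedge\neg\Box^{2s+2}b,\\
\mathit{Port}_j&=\Diamond N(\Box^{2j}b)\wedge\neg J(b), &
\Top&=\Diamond\mathit{Port}_0,
\end{align*}
and $\dm{j}p=\Diamond\bigl(\mathit{Port}_j\wedge\Diamond(\mathit{Data}\wedge p)\bigr)$. Write
$\chi$ with $\neg$, $\wedge$ and diamonds, and take a variable $p_\varphi$ for each subformula
$\varphi$. Let $\Delta$ be the conjunction, over the compound subformulas, of the equivalences
\[
\dm0p_{\neg\varphi}\leftrightarrow\neg\dm0p_\varphi,\qquad
\dm0p_{\varphi\wedge\varphi'}\leftrightarrow\dm0p_\varphi\wedge\dm0p_{\varphi'},\qquad
\dm0p_{\Diamond_j\varphi}\leftrightarrow\dm{j}p_\varphi.
\]
Let $\mathit{Sim}(b)$ be the conjunction of
\begin{align*}
\tc{S1}\colon\quad&\E\,\Top\wedge\A(\Top\supset\dm0\top),\\
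\tc{S2}\colon\quad&H(h')\wedge\E\bigl(\Top\wedge\dm0N(h')\wedge q\bigr)\supset
  \A\bigl(\Top\wedge\dm0N(h')\supset q\bigr),\\
\tc{S3}\colon\quad&\A(\Top\supset\Delta)\supset\A(\Top\supset\dm0p_\chi).
\end{align*}
Let $t_1(h),\dots,t_8(h)$ be the formulas $\Box^ih$ and $\Box^iJ(h)$ for $1\le i\le4$. Define
\[
\psi_\chi\ =\ H(h)\wedge\E\neg h\ \supset\ \E N(h)\wedge\bigvee_{i=1}^8\mathit{Sim}(t_i(h)),
\]
where each disjunct has its own copies of $h'$, $q$ and the $p_\varphi$. The reflexive one-world
frame validates $\psi_\chi$, since the antecedent is false there. So $\Sc+\psi_\chi$ has a standard
model.

(a) Let $(V,R_1,\dots,R_s)$ validate $\chi$, and let $R_0$ be the identity on $V$. Choose a limit
ordinal $\alpha$ and an injection $v\mapsto\bar v$ of $V$ into the even ordinals $\beta$ with
$2s+2\le\beta<\alpha$. A block has the following worlds:
\begin{itemize}
\item a chain of worlds $c_\beta$, for $\beta\le\alpha$, where $c_\beta$ sees every $c_\gamma$ with
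  $\gamma<\beta$;
\item a world $m$, which sees $c_\alpha$;
\item ports $(j,v)$, for $0\le j\le s$ and $v\in V$, where $(j,v)$ sees $m$, $c_{2j}$ and every
  $c_{\bar u}$ with $v\,R_j\,u$;
\item tops $v\in V$, where $v$ sees the ports $(0,v),\dots,(s,v)$.
\end{itemize}
Take one block for each $n\in\omega$. Let $c_0$ of block $n+1$ see all tops of block $n$, and add
an apex. Let $W_n$ consist of the apex and the blocks before $n$. In the standard apex model on
this frame $\Box g$ fails. It remains to show that the frame validates $\psi_\chi$.

Every world of a block reaches all worlds of the earlier blocks. So an Anselmian $h\ne W$ satisfies
$W_n\subseteq h\subsetneq W_{n+1}$ for some $n$. There is no infinite path outside the apex, so
$N(h)$ is not empty. Also $N(h)$ contains at most one chain world.

Suppose first that $h$ contains all $c_\beta$ of block $n$ with $\beta<\alpha$. Four applications
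of $\Box$ add $c_\alpha$, $m$, the ports and the tops. For the least $i$ with
$\Box^ih\supseteq W_{n+1}$ we thus have $1\le i\le4$. The set $\Box^{i-1}h$ misses a top of block
$n$, so $\Box^ih$ misses the next $c_0$. Hence $\Box^ih=W_{n+1}$.

Otherwise $h=W_n\cup\{c_\gamma:\gamma<\beta\}$ for some $\beta<\alpha$. Then $N(h)=\{c_\beta\}$ and
$N(\Box h)=\{c_{\beta+1}\}$. Only chain worlds see both, because ports see only chain worlds of
even index. So $J(h)$ is $W_n$ together with the whole chain of block $n$, and the first case
applies to $J(h)$. In both cases some $t_i(h)$ equals $W_{n+1}$.

Let $b=W_{n+1}$. By the computation just made, $\mathit{Port}_j$ is the set of ports $(j,v)$ of
block $n+1$, $\Top$ is its set of tops, and $\mathit{Data}$ is its chain from $c_{2s+2}$ on. So
$\dm{j}p$ is true at a top $v$ just when $c_{\bar u}\in p$ for some $u$ with $v\,R_j\,u$. This
gives \tc{S1}. For Anselmian $h'$, at most one top satisfies $\dm0N(h')$, which gives \tc{S2}. If
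$\Delta$ is true at all tops, the sets $\{v:c_{\bar v}\in p_\varphi\}$ are the truth sets of the
subformulas under a valuation on $V$. This gives \tc{S3}.

(b) Put $h=g$ in $\psi_\chi$. The disjuncts have disjoint further variables, and their truth values
do not depend on the world. So for one $b=t_i(g)$, $\mathit{Sim}(b)$ holds under all values of its
variables. From $g\subseteq\Box g$ we get $g\subseteq b$ and $g\subseteq\Box^{2s+2}b$. Hence
$\mathit{Data}$ is disjoint from $g$.

Every world outside $g$ lies in $N(h')$ for some Anselmian proposition $h'$. To see this, let $y$
be the set of exceptions, and let $h$ be the union of all closed propositions disjoint from $y$.
Both are definable by quantification over propositions, so both lie in $D_\sigma$. The proposition
$h$ includes $g$ and is Anselmian. The set $\Box h=h\cup N(h)$ is closed and disjoint from $y$, so
$N(h)$ is empty by maximality. By $\psi_\chi$ we get $h=W$, and so $y$ is empty.

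Each $\dm{j}$ is the diamond of a relation $\rho_j$ on $W$. For a proposition $q\subseteq\Top$ let
$q^*$ be the value of $\forall p.\ \A(q\supset\neg\dm0\neg p)\supset p$. It is the least
proposition that includes the image $\rho_0[q]$. Therefore $q\mapsto q^*$ preserves finite unions.
We claim that
\begin{equation}\label{eq:back}
\Top\cap\dm0q^*=q.
\end{equation}
The inclusion from right to left follows from \tc{S1}. For the other, suppose that
$t\in\Top\setminus q$ has a $\rho_0$-successor $c\in q^*$. Then $c\in\mathit{Data}$, so
$c\in N(h')$ for an Anselmian $h'$. By \tc{S2}, applied to $\neg q$, no member of $q$ has a
$\rho_0$-successor in $N(h')$. So $q^*$ is disjoint from $N(h')$, a contradiction.

The propositions below $\Top$ form a non-trivial modal algebra under
$\Diamond_jq=\Top\cap\dm{j}q^*$. Given a valuation in it, with values $|\varphi|$, put
$p_\varphi=|\varphi|^*$. By~\eqref{eq:back}, $\Delta$ is true throughout $\Top$. By \tc{S3}
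and~\eqref{eq:back}, $|\chi|=\Top$. So the algebra validates $\chi$. In a standard model
$q^*=\rho_0[q]$. The algebra is then that of all subsets of a frame on $\Top$, in which $t\,R_j\,t'$
holds when a $\rho_j$-successor of $t$ is a $\rho_0$-successor of $t'$.
\end{proof}

Two published results now apply. Berger~\cite{Berger} proved it undecidable whether a finite set of
Wang tiles tiles the plane, or equivalently $\omega\times\omega$. Thomason~\cite{Thomason} proved
that second-order validity is effectively reducible to modal frame consequence: from a second-order
sentence one can compute modal formulas $\delta,\varepsilon$ such that the sentence is valid just
when every frame that validates $\delta$ validates $\varepsilon$.

\begin{theorem}\label{thm:undec}
Let $\psi$ range over the propositional formulas in $\Box$ and $\A$ for which $\Sc+\psi$ has a
standard model.
\begin{enumerate}
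\item[(a)] In each of the three senses it is undecidable whether $\Box g$ follows from $\Sc+\psi$.
\item[(b)] Second-order validity is many-one reducible to the question whether $\Box g$ follows
  from $\Sc+\psi$ over standard models.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Given a set of tiles, take modalities $\Diamond_1,\Diamond_2$ and one more modality
$\Diamond_t$ for each tile $t$. Represent $t$ by the formula $\Diamond_t\top$. Let $\chi$ contain
$\Diamond_ip\leftrightarrow\Box_ip$ for $i=1,2$ and
$\Diamond_1\Diamond_2p\leftrightarrow\Diamond_2\Diamond_1p$. Let it also say that exactly one tile
holds, and that this tile matches those holding under $\Diamond_1$ and $\Diamond_2$. A tiling gives
a frame for $\chi$. Conversely, in a non-trivial algebra for $\chi$ the operators
$\Diamond_1,\Diamond_2$ are commuting Boolean endomorphisms. Any ultrafilter then gives a tiling:
place at $(i,j)$ the tile $t$ for which it contains $\Diamond_1^i\Diamond_2^j\Diamond_t\top$. By
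Proposition~\ref{prop:sim}, $\Box g$ follows from $\Sc+\psi_\chi$ in none of the senses if there is
a tiling, and in all of them if there is none.

(b) Given $\delta$ and $\varepsilon$, replace each variable $p$ of $\varepsilon$ by
$\Diamond_p\top$, with a new modality $\Diamond_p$, and call the result $\varepsilon'$. With one
further modality put $\chi=\delta\wedge\Diamond_*\neg\varepsilon'$. Then $\chi$ has a frame just
when some frame validates $\delta$ and refutes $\varepsilon$. Apply Proposition~\ref{prop:sim}.
\end{proof}

Some second-order sentence is valid if and only if the continuum hypothesis holds~\cite{Shapiro}.
So there is a propositional axiom in $\Box$ and $\A$ for which, provably in ZFC, Scott's argument
is valid over standard models if and only if the continuum hypothesis holds.

\section{Discussion}

\subsection{G\"odel's axioms and the readings of the conjunction axiom}
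\label{sec:readings}

Variant~2 of the \emph{Notes} is G\"odel's system with the repaired essence. It has the definitions
above, the axioms \tc{A1}, \tc{A2}, \tc{A4} and \tc{A5} under other names, and the closure of
positivity under binary conjunction. In place of \tc{A3} it has a general conjunction axiom. The
reading \tc{Ax1Gen} makes $\varphi$ positive whenever all members of some $\Phi$ are positive and
\[
\Box\forall^E z.\ \varphi z\leftrightarrow\forall\psi.\,(\Phi\psi\supset\psi z).
\]
The reading \tc{Ax1GenBox} asks in addition that, at every successor, all members of $\Phi$ be
positive. The readings \tc{Ax1GenOne} and \tc{Ax1GenTwo} restrict \tc{Ax1Gen} to sets with at least
one and at least two members. \tc{Ax1GenBoxTwo} restricts \tc{Ax1GenBox} to at least two.

By~\cite[Sects.~4 and~6]{PWN}, each of these five readings yields \tc{A3} in variant~2 without
nominals, and the three without the extra box also yield $g$. Conversely, assume $\Sc$. At a world
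$w$ choose a successor $v$ with an actual God-like being $x$. By Lemma~\ref{lem:core}(a), the
properties positive at $w$ and at $v$ are those that $x$ has at $v$. Binary conjunction and
\tc{Ax1GenBox} follow at once. If $g$ holds as well, Lemma~\ref{lem:core}(c) supplies the extra
premiss, and \tc{Ax1Gen} follows.

So the five readings give just two theories over \lo{K}. Under \tc{Ax1GenBox} or
\tc{Ax1GenBoxTwo}, variant~2 is equivalent to $\Sc$, and all four theorems apply to it. Under the
other three it is equivalent to $\Sc+g$. By Proposition~\ref{prop:finite}, each of its consequences
in $\LL_2$ then follows without nominals, however it was first proved, and each non-consequence in
$\LL_2$ has a finite countermodel.

\subsection{Anderson's emendation}

The method does not depend on modal collapse. Anderson~\cite{Anderson} weakens \tc{A1} to
$\Pos\varphi\supset\neg\Pos{\sim}\varphi$. He defines $G\,x$ as
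$\forall\varphi.\ \Pos\varphi\leftrightarrow\Box\varphi x$, and $\varphi\Ess x$ as
$\forall\psi.\ \Box\psi x\leftrightarrow\Box\forall y.\,(\varphi y\supset\psi y)$. Take all
quantifiers to be possibilist. Then $g$ is again Anselmian: $\Diamond g$ follows as before, and
\tc{A3} gives $G\,x\supset\Box G\,x$.

The standard apex model on $C$ with one individual $d$ satisfies his axioms. Indeed, $\Box$ is
idle at $\infty$, so $d$ is God-like there and has each of its essences. At the other world $g$
fails, because being at $\infty$ is positive and is not had necessarily. Neither $F_1$ nor $F_2$ is
reflexive, so Lemma~\ref{lem:frames} settles the reflexive case. For $\Lambda\supseteq\lo{KT}$,
Anderson's argument is valid in exactly the same logics as Scott's, in all three senses. Above
\lo{S4} it too needs exactly \lo{S5}.

\subsection{What stays open}

The axioms of Theorems~\ref{thm:nominal} and~\ref{thm:undec} were built for the purpose and are not
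proposed as principles of metaphysical necessity. Such examples must do without the axiom \lo{T}.
Under \lo{T} every Anselmian $a$ equals $\Box a$, so only the subalgebra step of
Lemma~\ref{lem:frames} is needed. The frame $C$ then decides the validity of the argument even for
axioms that contain $\A$. Whether \lo{K4} also rules out such examples is not settled here. Nor is
the classification for Anderson's variant outside the extensions of \lo{KT}.

\section{Verification}

The proofs in this article have not been checked in a proof assistant. Beyond textbook logic and
topology, Theorems~\ref{thm:nec}, \ref{thm:ex} and~\ref{thm:nominal} use only Henkin's completeness
theorem. Theorem~\ref{thm:undec} uses in addition the theorems of Berger and Thomason as stated
before it. Section~\ref{sec:readings} uses the derivations of \tc{A3} and $g$ in~\cite{PWN}.

\begin{thebibliography}{99}\small

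\bibitem{Adams} R.~M. Adams. The logical structure of Anselm's arguments.
\emph{Philosophical Review} 80:28--54, 1971.

\bibitem{Anderson} C.~A. Anderson. Some emendations of G\"odel's ontological proof.
\emph{Faith and Philosophy} 7:291--303, 1990.

\bibitem{Behmann} H.~Behmann. Beitr\"age zur Algebra der Logik, insbesondere zum
Entscheidungsproblem. \emph{Mathematische Annalen} 86:163--229, 1922.

\bibitem{Port} C.~Benzm\"uller. G\"odel's and Scott's variants of the ontological argument in
Lean~4 and TPTP THF. arXiv:2609.26806, 2026.

\bibitem{PWN} C.~Benzm\"uller. Proofs without nominals: G\"odel's ontological argument, its shallow
embedding, and the open questions of the \emph{Monatshefte} Notes. arXiv:2609.36279, 2026.

\bibitem{BP} C.~Benzm\"uller and L.~C. Paulson. Quantified multimodal logics in simple type theory.
\emph{Logica Universalis} 7:7--20, 2013.

\bibitem{Notes} C.~Benzm\"uller and D.~Scott. Notes on G\"odel's and Scott's variants of the
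ontological argument. \emph{Monatshefte f\"ur Mathematik} 208:569--611, 2025.

\bibitem{ECAI} C.~Benzm\"uller and B.~Woltzenlogel Paleo. Automating G\"odel's ontological proof of
God's existence with higher-order automated theorem provers. In \emph{ECAI 2014}, pages 93--98. IOS
Press, 2014.

\bibitem{Berger} R.~Berger. The undecidability of the domino problem.
\emph{Memoirs of the American Mathematical Society} 66, 1966.

\bibitem{BRV} P.~Blackburn, M.~de Rijke and Y.~Venema. \emph{Modal Logic}. Cambridge University
Press, 2001.

\bibitem{FLS} P.~Fritz, T.-C. Lo and J.~C. Schmid. Symmetry lost: A modal ontological argument for
atheism? \emph{No\^us}, published online.

\bibitem{Gallin} D.~Gallin. \emph{Intensional and Higher-Order Modal Logic}. North-Holland, 1975.

\bibitem{Hartshorne} C.~Hartshorne. \emph{The Logic of Perfection}. Open Court, 1962.

\bibitem{Henkin} L.~Henkin. Completeness in the theory of types.
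\emph{Journal of Symbolic Logic} 15:81--91, 1950.

\bibitem{Holliday} W.~H. Holliday. Possibility frames and forcing for modal logic.
arXiv:2501.11768, 2025.

\bibitem{Lindheim} B.~Lindheim. A complete calculus for the $\LL$-general models of the ontological
argument. Zenodo, 2026. doi:10.5281/zenodo.23795768. Cited as reported in~\cite{PWN}.

\bibitem{Makinson} D.~Makinson. Some embedding theorems for modal logic.
\emph{Notre Dame Journal of Formal Logic} 12:252--254, 1971.

\bibitem{RS} H.~Rasiowa and R.~Sikorski. A proof of the completeness theorem of G\"odel.
\emph{Fundamenta Mathematicae} 37:193--200, 1950.

\bibitem{Scott} D.~Scott. Notes in Dana Scott's hand. In J.~H. Sobel, \emph{Logic and Theism},
pages 145--146. Cambridge University Press, 2004.

\bibitem{Shapiro} S.~Shapiro. \emph{Foundations without Foundationalism}. Oxford University Press,
1991.

\bibitem{Sobel} J.~H. Sobel. G\"odel's ontological proof. In J.~J. Thomson, editor,
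\emph{On Being and Saying}, pages 241--261. MIT Press, 1987.

\bibitem{Thomason} S.~K. Thomason. Reduction of second-order logic to modal logic.
\emph{Zeitschrift f\"ur mathematische Logik und Grundlagen der Mathematik} 21:107--114, 1975.

\end{thebibliography}

\end{document}
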